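# Offline Clustering of Linear Bandits: The Limits of Clusters under Adaptive Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline clustering of linear bandits improves the decision for one user by pooling the logs of users with the same preferences. Liu et al. (2025) show that pooling succeeds once each user's sample size is linear in the dimension $d$, after normalizing by the cluster gap and the action coverage. With independent samples, clusters can already be recovered at $\sqrt d$, so this requirement appears loose. We show that for adaptive logs it can be improved only by using both **exploration in every round** and **the time order of the samples**. Without either one, there are two-cluster instances just below the linear threshold on which arbitrarily many cluster mates are useless, up to logarithms. In particular, the requirement is tight for every algorithm that treats a log as an unordered collection. With both, we give an efficient algorithm that needs only $\tilde O(\sqrt d)$. Between the two thresholds, discarding timestamps can multiply the suboptimality by nearly the square root of the cluster size.

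## 1 Introduction

Recommendation platforms hold logs for many users, some of whom share their preferences. Liu et al. (2025) formalized the use of such logs as *offline clustering of bandits*. Suppose that each log carries information $\Lambda$ in each of $d$ directions, that different clusters are $\gamma$ apart, and that the test user's cluster has $m$ members. Their algorithms guarantee suboptimality $\tilde O(\sqrt{d/\Lambda})$ from the test user's own data. They reach the *pooled rate* $\tilde O(\sqrt{d/(m\Lambda)})$ under the data sufficiency condition $\gamma^2\Lambda\gtrsim d$.

This condition asks for enough data to *estimate* every preference vector within $\gamma$. Clustering only requires *testing* whether two vectors agree, which for independent samples needs $\gamma^2\Lambda\gtrsim\sqrt d$. Offline logs, however, are often written by policies that react to rewards. We show that such a policy can explore every direction and still conceal the differences between users.

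**Table 1.** The value of $\gamma^2\Lambda$ needed for the pooled rate, up to logarithms.

| Logs | Order-oblivious algorithms | All algorithms |
|---|---|---|
| Covered (final Gram matrix bounded below) | $d$ | $d$ |
| Regular (every round explores) | $d$ | at most $\sqrt d$ |

**Contributions.** (i) Theorem 4.1 shows that the three entries equal to $d$ can be all-or-nothing thresholds. Below them, the minimax suboptimality is that of a single user, even with two clusters and the labels of all other users revealed. Both rates of Liu et al., and the point where one replaces the other, are then optimal up to logarithms.

(ii) Theorem 4.2 shows that the same thresholds hold for well-conditioned logs. Below them, one cannot tell whether all users are identical or all are different, and the suboptimality has a floor independent of $m$. For order-oblivious algorithms, a policy choosing between two random candidate actions per round is enough.

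(iii) Theorem 5.1 shows that the restrictions in these lower bounds are necessary. On regular logs, an algorithm that reads the samples in reverse time order lowers the threshold to $\tilde O(\sqrt d)$ without knowing $\gamma$.

## 2 Related Works

**Clustering of Bandits and Tasks.** Algorithms descending from Gentile et al. (2014), including those of Liu et al. (2025), compare ridge estimates. Liu et al. observe that their analysis extends to arbitrary logs through the smallest eigenvalue of the Gram matrix, and they leave that setting for future work. Their lower bound concerns pooled estimation and does not address the sufficiency condition. For independent samples, Kong et al. (2020) and Blanchard et al. (2024) compare tasks through inner products of independent estimates, which gives the square-root saving. Our test in Section 5 borrows this idea. Chakraborty and Maity (2026) study the cost of not knowing which sources are useful in transfer learning.

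**Adaptively Collected Data.** The closest lower bounds are those of Khamaru et al. (2021) and Lattimore (2023); see also Lin et al. (2023). They show that adaptivity can inflate the squared error for one linear functional of a single regression by a factor of the dimension. Lemma 4.5 is a relative of these results. It makes a *fixed* parameter exactly indistinguishable from a distant random one with a well-conditioned design, so it can be applied to exponentially many users at once. Its analysis follows the style of stochastic localization (Chen and Eldan, 2022). Lemma 4.4 uses a different mechanism, which works even when every round explores. The estimator inside our algorithm is a version of the $W$-decorrelation of Deshpande et al. (2018).

## 3 Problem Formulation

There are $U$ users with preference vectors $\theta_u$ in the unit ball of $\mathbb R^d$. Users with equal vectors form a cluster, and unequal vectors are at least $\gamma$ apart. The cluster of the test user $u_{\rm test}$ has at least $m$ members.

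User $u$ has a log $(a_u^i,r_u^i)_{i\le N_u}$ of fixed length $N_u\in[n,3n]$, with $\|a_u^i\|\le1$. Logs are independent across users. Each is written by a randomized *logging policy* that may use the earlier samples of that log. Policies are part of the instance, so they may be tailored to the user. Given the past and the current action, $r_u^i-\langle\theta_u,a_u^i\rangle$ is centered and 1-subgaussian.

An algorithm chooses $\hat a$ from a given finite subset $\mathcal A_{\rm test}$ of the unit ball and incurs
$$\mathrm{SubOpt}=\max_{a\in\mathcal A_{\rm test}}\langle\theta_{u_{\rm test}},a-\hat a\rangle .$$
Write $G_u=\sum_i a_u^i(a_u^i)^\top$. Fix a coverage parameter $\lambda>0$ and put $\Lambda=\lambda n$.

**Definition 3.1 (Covered and Regular Logs).** The logs are *covered* if, with probability at least $0.99$, $G_u\succeq\frac\Lambda2I$ for all $u$. They are *regular* if $\mathbb E[a_u^i(a_u^i)^\top\mid\text{past}]\succeq\lambda I$ for all $u$ and $i$.

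**Definition 3.2 (Order-Oblivious Algorithms).** An algorithm is *order-oblivious* if it receives each user's log only as a multiset of action–reward pairs.

This class contains both algorithms of Liu et al. It also contains every method based on likelihoods, symmetric U-statistics or random sample splitting.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, $\asymp$ hides absolute constants, and $L=\log(400dUn)$. We assume
$$d\ge C,\qquad U\ge2m,\qquad\gamma\le\tfrac12,\qquad\lambda\le1/d,\qquad\Lambda\ge C(d+\log U).$$
In particular, $n\ge Cd^2$. By Lemma B.2, regular logs are covered.

Let $\mathsf R_{\rm cov}$ be the infimum of all $\varepsilon$ for which some algorithm has $\mathrm{SubOpt}\le\varepsilon$ with probability at least $0.9$ on every covered instance. Define $\mathsf R_{\rm reg}$ likewise for regular instances, and $\mathsf R^{\rm obl}_{\rm reg}$ for regular instances and order-oblivious algorithms. Algorithms may know $\lambda,n,m,\gamma$.

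**Remark 3.3 (Discussion on Regularity).** Liu et al. assume that each action is selected from at most $S$ independent candidates. This implies regularity with $\lambda$ equal to their smoothed parameter $\tilde\lambda_a$, and their proofs use only the resulting coverage. Our lower bounds concern the actual parameter $\lambda$. They do not assert that the formula for $\tilde\lambda_a$ is tight.

The next proposition restates their guarantees in our notation and adds a standard lower bound.

**Proposition 3.4 (Baseline).** *Each of the three minimax values lies between $c\sqrt{d/(m\Lambda)}$ and $C\sqrt{dL/\Lambda}$. If $\gamma^2\Lambda\ge CdL$, each is at most $C\sqrt{dL/(m\Lambda)}$. The upper bounds are attained by order-oblivious algorithms.*

All proofs are in Appendix A.

## 4 Lower Bounds under Limited Data

### 4.1 Main Results

**Theorem 4.1 (Clusters Can Be Useless).** *Let $\lambda\le c/(md^2)$.*

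*(a) If $\gamma^2\Lambda\le cd/\log d$, then $\mathsf R^{\rm obl}_{\rm reg}\ge c\sqrt{d/(\Lambda\log d)}$.*

*(b) If $\gamma^2\Lambda\le cd$, then $\mathsf R_{\rm cov}\ge c\sqrt{d/\Lambda}$.*

*Both bounds hold with at most two clusters, two test actions, and the cluster labels of all other users revealed. In (b), the logging policies may be revealed too.*

The condition on $\lambda$ allows the test user's log to be much richer in some directions than in others. The next result takes $\lambda$ of the largest possible order. The absolute constant $c_*\le1/4$ comes from Lemma 4.5.

**Theorem 4.2 (Well-Conditioned Logs).** *Let $\lambda=c_*/d$ and $U\le e^{cd}$.*

*(a) If $\gamma^2\Lambda\le cd/\log(dU)$, then $\mathsf R^{\rm obl}_{\rm reg}\ge c/\sqrt\Lambda$. This holds even if every logged action is selected from two independent candidates with a common known distribution.*

*(b) If $\gamma^2\Lambda\le cd$, then $\mathsf R_{\rm cov}\ge c/\sqrt\Lambda$. This holds even if all users have the same log length and the same known policy.*

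*In each case, no algorithm of the corresponding class can distinguish instances with one cluster from instances with $U$ clusters with worst-case error below $1/3$.*

**Remark (Comparison Between Upper and Lower Bounds).** Under the hypothesis of Theorem 4.1, Proposition 3.4 determines $\mathsf R_{\rm cov}$ and $\mathsf R^{\rm obl}_{\rm reg}$ up to logarithms, outside a logarithmic window around $\gamma^2\Lambda=d$. They equal $\sqrt{d/\Lambda}$ below the window and $\sqrt{d/(m\Lambda)}$ above it. In Theorem 4.2, the floor exceeds the pooled rate by a factor of order $\sqrt{m/d}$. Both theorems allow arbitrarily large $n$, so a minimum sample size that does not depend on $\gamma$ cannot circumvent them.

### 4.2 Disguising a User

Both theorems rest on making a distant user's log resemble that of a fixed user. Put $p=d-1$ and write vectors as $(x,\vartheta)\in\mathbb Re_0\oplus\mathbb R^p$. In all lower bounds, rewards take the values $\pm1$. A *logging rule* draws a log length and a policy before sampling begins.

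**Definition 4.3 (Disguise).** A *disguise of level* $\ell\in[1,d]$ consists of a radius $R\asymp d/\sqrt{n\ell}$, a unit vector $w\in\mathbb R^p$, a distribution $\nu$ on $\mathbb R^p$, and rules $\mathcal L_0$ and $\mathcal L_\vartheta$ for $\vartheta$ in the support of $\nu$. They must satisfy the following.

- **(D1)** A draw $\vartheta\sim\nu$ has $R\le\|\vartheta\|\le5R$ and $\mathbb E(\langle w,\vartheta\rangle-R)^2\le10^{-4}p/n$. Two independent draws are at least $R$ apart, except with probability $e^{-cd}$.
- **(D2)** Each rule has expected length at most $2n$, and length in $[n,3n]$ except with probability $e^{-cd}$. Whatever the preference vector, each round has $\mathbb E[aa^\top\mid\text{past}]\preceq\frac2pI$.

For $|x|\le1/4$, the *plain log* is produced by $\mathcal L_0$ with preference $(x,0)$. The *disguised log* is produced by drawing $\vartheta\sim\nu$ and running $\mathcal L_\vartheta$ with preference $(x,\vartheta)$.

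**Lemma 4.4 (Disguise without Timestamps).** *For every $\ell\in[1,d]$ there is a disguise whose plain and disguised logs, viewed as multisets, are within total variation distance $Cde^{-\ell}$. Every round selects one of two independent candidates from a fixed distribution and satisfies*
$$\tfrac1{4p}I\preceq\mathbb E[aa^\top\mid\text{past}]\preceq\tfrac3{4p}I.$$

The policy samples all coordinates and then triples the sampling rate of some of them. It chooses these so that the second phase cancels the evidence left in the totals by the first.

**Lemma 4.5 (Exact Disguise).** *There is a disguise of level $1$ whose plain and disguised logs have exactly the same law as sequences. All its rules equal one policy with a fixed length, and $\langle w,\vartheta\rangle=R$ always. Except with probability $e^{-cd}$, the Gram matrix satisfies $\frac{c_*n}dI\preceq G\preceq\frac{2n}pI$.*

Here the policy plays orthogonally to the posterior mean of $\vartheta$, which turns the rewards into fair coins. The main work is to show that this omitted direction rotates, so that every fixed direction is covered.

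## 5 Algorithm for Regular Logs with Timestamps

### 5.1 Algorithm 1: Reverse-Pass Clustering

**Initialization.** Set $n'=\lfloor n/2\rfloor$, $\eta=3L/(\lambda n')$ and $\varepsilon^2=24\eta L$. Split the first $2n'$ samples of each user into two consecutive blocks of length $n'$.

**Cluster Phase.** On each block, start from $\phi=0$ and apply
$$\phi\leftarrow\phi+\eta\,(r-\langle a,\phi\rangle)\,a$$
to the samples *from last to first*. Call the results $\phi_u^1$ and $\phi_u^2$. Keep user $v$ if
$$T_v:=\langle\phi^1_{u_{\rm test}}-\phi^1_v,\ \phi^2_{u_{\rm test}}-\phi^2_v\rangle\le4\varepsilon^2\sqrt d .$$

**Decision Phase.** Fit ridge regression with penalty $1$ to the logs of the kept users. Output the test action with the largest fitted reward.

### 5.2 Upper Bound for Algorithm 1

**Theorem 5.1.** *Suppose that the logs are regular and $\gamma^2\Lambda\ge C\sqrt d\,L^2$. With probability at least $0.9$, Algorithm 1 keeps exactly the test user's cluster and has $\mathrm{SubOpt}\le C\sqrt{dL/(m\Lambda)}$.*

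Combining this with Theorem 4.1(a) gives the following separation.

**Corollary 5.2 (Value of Timestamps).** *If $\lambda\le c/(md^2)$ and $C\sqrt d\,L^2\le\gamma^2\Lambda\le cd/\log d$, then*
$$\mathsf R^{\rm obl}_{\rm reg}\ \ge\ c\sqrt{\frac m{L\log d}}\;\mathsf R_{\rm reg}.$$

The range is nonempty for large $d$ whenever $n$ and $U$ are polynomial in $d$. By Proposition 3.4, the ratio never exceeds $C\sqrt{mL}$, so the separation is the largest possible up to logarithms.

## 6 Conclusion

The data sufficiency condition for offline clustering is optimal, up to logarithms, for covered logs and for order-oblivious algorithms on regular logs. Regularity and timestamps together reduce it by a factor of about $\sqrt d$. We have not determined how the rate below the threshold varies with the conditioning of the logs, between the regimes of Theorems 4.1 and 4.2. Our policies are worst-case constructions, and we do not know whether a standard policy such as LinUCB has the same effect.

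## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 4.4

**Prior.** Let $k=n/(4p)$ and $h^2=c_1/(k\ell)$, where $c_1$ is a small absolute constant. Put $\vartheta=h(s_1,\dots,s_p)$, where the signs are independent with probabilities $\pi_{+1}=3/5$ and $\pi_{-1}=2/5$. Take $w=(1,\dots,1)/\sqrt p$ and $R=h\sqrt p/5$.

Then $\|\vartheta\|=5R$, and $\langle w,\vartheta\rangle$ has mean $R$ and variance at most $h^2\le10^{-4}p/n$. By Hoeffding's inequality, two draws differ in at least $p/4$ coordinates, except with probability $e^{-cd}$. This proves (D1).

**Rules.** A candidate equals the filler action $f=e_0/\sqrt p$ with probability $1/2$, and each of $e_1,\dots,e_p$ with probability $1/(2p)$. At any time, some coordinates are marked as *boosted*. Given two candidates, the policy acts as follows.

- If both or neither are fillers, it plays the first.
- If they are $f$ and $e_j$, it plays $e_j$ when $j$ is boosted, and $f$ otherwise.

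Thus $e_j$ has probability $3/(4p)$ if boosted and $1/(4p)$ otherwise. The filler has probability in $[1/4,3/4]$. This gives the stated covariance bounds.

There are two phases, with independent $\mathrm{Poisson}(n)$ lengths drawn in advance, so (D2) holds. Nothing is boosted in the first phase. The boosted set for the second phase is chosen once, as follows.

For integers $|y|\le3$, let $P_y$ be the law of two independent Poisson variables with means $k(1+yh)/2$ and $k(1-yh)/2$. Let $z_j=(z_{j,+},z_{j,-})$ count the first-phase rewards $+1$ and $-1$ of action $e_j$. By Poisson splitting, the $z_j$ are independent. They have law $P_0$ in the plain log and, given the signs, law $P_{s_j}$ in the disguised log. Define
$$q_0=1-\frac{P_1+P_{-1}}{4P_0},\qquad q_s=\frac{\pi_{-s}P_{-3s}-\frac14P_{-2s}}{\pi_sP_s}\quad(s=\pm1),$$
and
$$\mathcal Z=\{z:\ |\log(P_y(z)/P_0(z))|\le0.01\text{ for all }|y|\le3\}.$$
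On $\mathcal Z$, the functions $q_0,q_{+1},q_{-1}$ are within $0.05$ of $1/2,\ 1/4,\ 7/8$ respectively, so they are valid probabilities.

If $z_j\in\mathcal Z$, rule $\mathcal L_0$ boosts $j$ with probability $q_0(z_j)$, and rule $\mathcal L_\vartheta$ does so with probability $q_{s_j}(z_j)$. If $z_j\notin\mathcal Z$, neither boosts $j$. These decisions use independent coins.

**Cancellation.** First use the formulas for the $q$'s on all of $\mathbb N^2$, working with signed measures. A convolution $P_{y_1}*\dots*P_{y_t}$ depends only on $t$ and $y=\sum_i y_i$. Denote it by $[t,y]$.

The second phase adds counts with law $P_s^{*3}$ to a boosted coordinate of sign $s$, and with law $P_s$ to an unboosted one. In the disguised log, the total counts on the event "boosted" therefore have measure
$$\sum_{s=\pm1}(\pi_sq_sP_s)*P_s^{*3}=\sum_{s=\pm1}\Big(\pi_{-s}[4,0]-\tfrac14[4,s]\Big)=[4,0]-\tfrac14[4,1]-\tfrac14[4,-1].$$
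This equals $(q_0P_0)*P_0^{*3}$, the corresponding measure for the plain log. On the event "not boosted", the measure is
$$\sum_{s=\pm1}\big(\pi_s(1-q_s)P_s\big)*P_s=\sum_{s=\pm1}\Big(\pi_s[2,2s]-\pi_{-s}[2,-2s]+\tfrac14[2,-s]\Big)=\tfrac14[2,1]+\tfrac14[2,-1].$$
This equals $((1-q_0)P_0)*P_0$, again as in the plain log.

**Truncation.** We have $P_y(z)/P_0(z)=(1+yh)^{z_+}(1-yh)^{z_-}$. Take $t=\pm200\ell$. Since $k\ge d\ge\ell$, we have $|t|h\le200\sqrt{c_1}\le1/6$. For $|y|,|y'|\le3$, the Poisson generating function gives
$$\log\mathbb E_{P_{y'}}(P_y/P_0)^t=\frac k2\sum_\pm(1\pm y'h)\big((1\pm yh)^t-1\big)\le Ckh^2t^2\le\ell .$$
The first inequality is Taylor's formula, in which the terms linear in $h$ cancel. The second holds for small $c_1$. Markov's inequality and a union bound over $y$ and the sign of $t$ give $P_{y'}(\mathcal Z^c)\le12e^{-\ell}$.

Setting the $q$'s to zero outside $\mathcal Z$ thus changes each measure above by at most $Ce^{-\ell}$ in $\ell_1$ norm, because convolution with a probability measure does not increase that norm.

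The pairs (boost indicator, total counts) are independent across $j$, again by Poisson splitting. Their joint laws in the two logs are therefore within $Cde^{-\ell}$. Given all these pairs, the two reward counts of the filler are independent Poisson variables, with means determined by $x$ and the number of boosted coordinates in the same way in both logs. These counts together determine the multiset. ∎

### A.2 Proof of Lemma 4.5

**Construction.** Let $T=2\lfloor n/2\rfloor$, $\tau^2=p/(16T)$ and $R=\tau\sqrt p$, so that $T\tau^4=R^2/16$. Take $w=e_1$ and $\vartheta=Rw+\zeta$. Here $\zeta$ is $N(0,\tau^2I)$ on $w^\perp\subset\mathbb R^p$, conditioned on $\|\zeta\|\le2R$. Chi-square tail bounds give (D1) and
$$\mathbb P(\|\zeta\|^2<R^2/2)\le e^{-cd}.\tag{1}$$

Given $i$ samples, let $\nu_i$ be the probability measure proportional to $\prod_{j\le i}(1+r_j\langle a_j,\vartheta\rangle)\,\nu(d\vartheta)$. Let $\mu_i$ and $\Sigma_i$ be its mean and covariance. We have $\langle w,\mu_i\rangle=R$, so $0<\|\mu_i\|\le3R$. Let $\Pi_i$ be the projection of $\mathbb R^p$ onto $\mu_i^\perp$.

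In round $i\le T$, the policy draws $a_i$ uniformly from the unit sphere of $\mu_{i-1}^\perp$. It then plays $e_0/\sqrt p$ for $n$ further rounds. Since $\mathbb E[a_ia_i^\top\mid\text{past}]=\Pi_{i-1}/(p-1)$, (D2) holds.

**Equality of laws.** In the disguised log, $\nu_i$ is the posterior of $\vartheta$. For $i\le T$, the reward $r_i$ therefore has conditional mean $\langle a_i,\mu_{i-1}\rangle=0$. It is a fair sign, just as in the plain log. The last $n$ rounds depend only on $x$. Hence the two laws coincide, and we work under this common law.

Bayes' formula gives
$$\mu_i=\mu_{i-1}+r_i\Sigma_{i-1}a_i .$$
The posterior density of $\zeta$ is a Gaussian density times a log-concave function, so $\Sigma_i\preceq\tau^2I$ by Lemma B.3.

Let $v_{j-1}$ be any predictable vectors of norm at most $3R$. A uniform unit vector in dimension $p-1$ is subgaussian with variance proxy $1/(p-1)$. Thus $r_j\langle v_{j-1},\Sigma_{j-1}a_j\rangle$ is conditionally centered and subgaussian with proxy $9R^2\tau^4/(p-1)\le10\tau^6$. The maximal Azuma inequality yields, for $b>0$,
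$$\mathbb P\Big(\max_{i\le T}\Big|\sum_{j\le i}r_j\langle v_{j-1},\Sigma_{j-1}a_j\rangle\Big|>bR^2\Big)\le2e^{-0.8b^2p}.\tag{2}$$

**Step 1: the posterior stays spread out.** Expand $\|\mu_i-\mu_0\|^2$ along the updates. The squared increments sum to at most $T\tau^4=R^2/16$. The cross terms are controlled by (2) with $v_j=\mu_j-\mu_0$ and $b=1/32$. Hence $\|\mu_i-\mu_0\|^2\le R^2/8$ for all $i$, except with probability $e^{-cd}$.

The process $\nu_i(\|\zeta\|^2<R^2/2)$ is a nonnegative martingale. By (1) and Doob's inequality, it stays below $1/2$, except with probability $e^{-cd}$. When both events hold, for all $i$,
$$\operatorname{tr}\Sigma_i=\mathbb E_{\nu_i}\|\zeta\|^2-\|\mu_i-\mu_0\|^2\ge R^2/8,\qquad\text{so}\qquad\|\Sigma_i\|_F^2\ge p\tau^4/64.\tag{3}$$

**Step 2: the posterior mean rotates.** Fix $0\le s<T/2$ and put $t=s+T/2$. Since $\Pi_s\mu_s=0$,
$$\|\Pi_s\mu_t\|^2=\sum_{j=s+1}^t\|\Pi_s\Sigma_{j-1}a_j\|^2+2\sum_{j=s+1}^tr_j\langle\Pi_s\mu_{j-1},\Sigma_{j-1}a_j\rangle .$$
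Each term of the first sum lies in $[0,\tau^4]$. Whenever (3) holds at time $j-1$, its conditional mean is
$$\frac{\|\Pi_s\Sigma_{j-1}\Pi_{j-1}\|_F^2}{p-1}\ge\frac{\|\Sigma_{j-1}\|_F^2-2\tau^4}{p-1}\ge\frac{\tau^4}{128},$$
because each projection removes one dimension. On (3), these means sum to at least $2^{-12}R^2$. By Azuma's inequality, the first sum is therefore at least $2^{-13}R^2$, except with probability $e^{-cd}$. Apply (2) with $b=2^{-15}$ to the second sum. We obtain
$$\|\Pi_s\mu_t\|^2\ge2^{-14}R^2,$$
except with probability $e^{-cd}$. Call $s$ *good* in this case.

For good $s$, the angle $\alpha$ between $\mu_s$ and $\mu_t$ has $\sin^2\alpha\ge2^{-18}$, and so
$$\Pi_s+\Pi_t\succeq(1-|\cos\alpha|)I\succeq2^{-19}I .$$
By Markov's inequality, at least half of the indices $s$ are good, except with probability $e^{-cd}$. In that case $\bar G=\frac1{p-1}\sum_{i=0}^{T-1}\Pi_i$ satisfies
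$$2^{-21}\tfrac TpI\preceq\bar G\preceq\tfrac T{p-1}I .$$

**Step 3: the Gram matrix concentrates.** Let $G'=\sum_{i\le T}a_ia_i^\top$. For a fixed unit vector $v$, the variables $(p-1)\langle v,a_i\rangle^2$ are conditionally subexponential with an absolute constant. The martingale Bernstein inequality gives $|v^\top(G'-\bar G)v|\le2^{-23}T/p$, except with probability $2e^{-cT}$.

Take a union bound over a $1/4$-net of size $9^p$, using $T\ge p^2$. This gives $\|G'-\bar G\|\le2^{-22}T/p$, except with probability $e^{-cd}$. Finally, $G=G'+\frac npe_0e_0^\top$. The lemma follows with $c_*=2^{-23}$. ∎

### A.3 Proof of Theorem 4.1

We use the following two-point argument here and in A.4. Suppose that two random instances, called *worlds*, produce observations within total variation distance $0.05$. Suppose also that they have the same two test actions and different optimal ones. Any algorithm then errs with probability at least $0.475$ in one world. If each world lies in the required class with probability at least $0.99$, some fixed instance of the class has error probability above $0.4$.

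For (a), use Lemma 4.4 with $\ell\asymp\log d$, chosen so that its distance bound is at most $0.01$. Observations are then multisets. For (b), use Lemma 4.5 with $\ell=1$.

**The worlds.** Put
$$\epsilon^2=\lambda d/c_*,\qquad\Delta=R/\epsilon\asymp\sqrt{d/(\Lambda\ell)} .$$
The hypotheses ensure that $\gamma\le\Delta\le1/14$ and that $md\epsilon^2$ is a sufficiently small constant. Draw $\vartheta\sim\nu$ and define
$$\zeta=\vartheta-\langle w,\vartheta\rangle w,\qquad\theta^A=\tfrac\Delta2e_0,\qquad\theta^B=\tfrac\Delta2e_0+\Delta w+\zeta .$$
The vectors $\theta^A$ and $\theta^B$ have norm at most $1/2$ and are at least $\Delta$ apart.

In both worlds, $m-1$ specified users have vector $\theta^B$, and the other $U-m$ non-test users have vector $\theta^A$. Each of them plays $n$ independent uniform draws from $\{\sqrt{d\lambda}\,e_j:0\le j\le p\}$, which have second moment $\lambda I$.

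Let $D$ be the symmetric matrix that multiplies $w$ by $\epsilon$ and fixes $w^\perp$. In world $A$, the test user has vector $\theta^A$ and rule $\mathcal L_0$. In world $B$, it has vector $\theta^B$ and rule $\mathcal L_\vartheta$. In both, the action $Da$ is played whenever the rule prescribes $a$.

The test actions are $e_0$ and $w$. The first is better by $\Delta/2$ in world $A$, and the second is better by $\Delta/2$ in world $B$.

**Membership in the class.** We have $\frac{c_*}dD^2\succeq\lambda I$. In (a), all logs are therefore regular, and (D2) controls their lengths.

In (b), $D\theta^A=(\Delta/2,0)$ and $D\theta^B=(\Delta/2,\vartheta)$. By Lemma 4.5, the test user's Gram matrix is at least $\Lambda I$, except with probability $e^{-cd}$ on average over $\vartheta$. By Markov's inequality, this failure probability is at most $0.005$ outside a set of $\nu$-measure $0.01$. Lemma B.2 bounds the total failure probability of the other users by $0.005$.

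**Indistinguishability.** We make two replacements and bound their cost conditionally on $\vartheta$, using Lemma B.4.

First, in both worlds, give the $m-1$ specified users the deterministic vector $\theta^B-\zeta$. The KL divergence incurred is at most
$$\tfrac43m\Lambda(5R)^2\le Cmd\epsilon^2\le10^{-4}.$$

Second, undo the known map $D$ on the test user's actions. Its log becomes that of the original rule with preference $D\theta^A=(\Delta/2,0)$ or $D\theta^B=(\Delta/2,Rw+\zeta)$. Replace the latter by $(\Delta/2,\vartheta)$. By (D1) and (D2), the average KL divergence incurred is at most
$$\tfrac43\cdot\tfrac{4n}p\,\mathbb E(\langle w,\vartheta\rangle-R)^2\le6\cdot10^{-4}.$$

After these replacements, the other users' logs are independent of the test log and have the same law in both worlds. The test log is plain in one world and disguised in the other. By Pinsker's inequality, the original worlds are within
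$$\sqrt{10^{-4}/2}+\sqrt{7\cdot10^{-4}/2}+0.01<0.05 .$$
The minimax value is therefore at least $\Delta/2$. The other users' labels, and in (b) all policies, are fixed and equal in both worlds, so revealing them changes nothing. ∎

### A.4 Proof of Theorem 4.2

For (a), use Lemma 4.4 with $\ell\asymp\log(dU)$, chosen so that its distance bound is at most $0.01/U$. The condition $U\le e^{cd}$ ensures $\ell\le d$. For (b), use Lemma 4.5. In both cases $R\asymp\sqrt{d/(\Lambda\ell)}$, so the hypotheses give $R\ge\gamma$.

Let $\Delta=0.01\sqrt{p/n}\asymp\Lambda^{-1/2}$. Split the non-test users into groups $V_{+1}$ and $V_{-1}$, each of size at least $m-1$. Define world $\sigma\in\{\pm1\}$ as follows.

- The test user and the users in $V_\sigma$ have vector $(\sigma\Delta,0)$ and rule $\mathcal L_0$.
- Each $v\in V_{-\sigma}$ has vector $(-\sigma\Delta,\vartheta_v)$ and rule $\mathcal L_{\vartheta_v}$, with independent $\vartheta_v\sim\nu$.

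The test actions are $\pm e_0$, so a wrong choice costs $2\Delta$.

By (D1) and (D2), the gap and length conditions fail with probability at most $2U^2e^{-c'd}$, where $c'$ is the constant from the disguise. In (a), all logs are regular. In (b), the conditional probability that some Gram matrix is too small, given all the $\vartheta_v$, has mean at most $Ue^{-c'd}$. It exceeds $0.01$ with probability at most $100Ue^{-c'd}$. For $U\le e^{cd}$ with $c\le c'/4$, each world thus lies in the required class with probability at least $0.99$.

Every non-test user has the same $e_0$-coordinate in both worlds, with a plain log in one and a disguised log in the other. Together, these users contribute at most $0.01$ to the total variation distance. The test user contributes KL divergence at most $\frac43\cdot\frac{4n}p(2\Delta)^2\le0.0024$, and hence distance at most $0.035$. The two-point argument gives the lower bound $2\Delta$.

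For the last assertion, give all users plain logs with $x=0$, or give all users independent disguised logs with $x=0$. These worlds are within distance $0.01$. With probability at least $0.99$, they are instances of the class with one cluster and with $U$ clusters respectively. ∎

### A.5 Proof of Proposition 3.4

**Upper bounds.** Apply Lemma B.1 with $\delta=1/(100U)$ to each user and to the concatenated logs of the true cluster of $u_{\rm test}$. Combine this with coverage. With probability at least $0.97$, each individual ridge estimate has error at most $b=C\sqrt{dL/\Lambda}$, and the pooled estimate has error at most $b/\sqrt m$.

Acting greedily costs at most twice the estimation error. If $\gamma>4b$, the users whose estimates lie within $2b$ of the test user's estimate are exactly its cluster. This proves both upper bounds.

**Lower bound.** This is Assouad's argument. Give the test user and $m-1$ others a common uniform vector in $\{\pm h\}^d$, where $h^2=1/(16m\Lambda)$. Give everyone else the vector $e_1$. Use the independent actions of A.3 and the test set $\{\pm d^{-1/2}\}^d$.

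By Lemma B.4, flipping one sign changes the law of the data by KL divergence at most $1/3$. Each sign of $\hat a$ is therefore wrong with probability at least $1/4$. Hence at least $d/8$ signs are wrong with probability at least $1/7$, and then $\mathrm{SubOpt}\ge h\sqrt d/4$. ∎

### A.6 Proof of Theorem 5.1

The hypothesis gives $\eta\le1$ and $\gamma\ge8\varepsilon d^{1/4}$.

**One block.** Consider a block $(a_i,r_i)_{i\le n'}$ with preference $\theta$, noises $\xi_i$ and output $\phi$. Let $z_0$ be a unit vector determined by this user's earlier samples and by other users' logs. Define
$$z_i=(I-\eta a_ia_i^\top)z_{i-1}.$$
Unrolling the reverse pass gives $\langle z_0,\phi\rangle=\eta\sum_i\langle z_{i-1},a_i\rangle r_i$. Since $\eta\sum_i\langle z_{i-1},a_i\rangle a_i=z_0-z_{n'}$,
$$\langle z_0,\phi-\theta\rangle=-\langle z_{n'},\theta\rangle+\eta\sum_i\langle z_{i-1},a_i\rangle\xi_i .$$
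Moreover, $\|z_i\|^2\le\|z_{i-1}\|^2-\eta\langle z_{i-1},a_i\rangle^2$. This has two consequences.

- The squared coefficients of the noises sum to at most $\eta$. Each coefficient is determined before its noise, so the noise sum is subgaussian with variance proxy $\eta$.
- By regularity, $\mathbb E\|z_{n'}\|^2\le(1-\eta\lambda)^{n'}\le e^{-3L}$.

Therefore
$$\mathbb P\big(|\langle z_0,\phi-\theta\rangle|>\varepsilon\big)\le2e^{-\varepsilon^2/(8\eta)}+4e^{-3L}/\varepsilon^2\le(n+2)e^{-3L}\le e^{-2L}.\tag{4}$$

**Two users.** Fix $v\ne u_{\rm test}$, and write
$$g=\theta_{u_{\rm test}}-\theta_v,\qquad X=\phi^1_{u_{\rm test}}-\phi_v^1,\qquad Y=\phi^2_{u_{\rm test}}-\phi_v^2 .$$
Apply (4) to both first blocks, along the coordinate axes and along $g$. Apply it to both second blocks along $X$. Zero directions are skipped. A union bound over at most $5dU$ events shows that, with probability at least $0.99$, for all $v$,
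$$\|X-g\|\le2\varepsilon\sqrt d,\qquad|\langle X-g,g\rangle|\le2\varepsilon\|g\|,\qquad|\langle X,Y-g\rangle|\le2\varepsilon\|X\| .$$
It follows that
$$\big|T_v-\|g\|^2\big|\le4\varepsilon\|g\|+4\varepsilon^2\sqrt d .$$
If $g=0$, user $v$ is kept. If $\|g\|\ge\gamma$, then $T_v\ge\|g\|^2/2-4\varepsilon^2\sqrt d\ge28\varepsilon^2\sqrt d$, so $v$ is rejected. The test user is always kept.

The algorithm thus pools exactly the true cluster. The bound of A.5 for that fixed set completes the proof, with total failure probability at most $0.04$. ∎

## Appendix B: Technical Lemmas

**Lemma B.1** (Abbasi-Yadkori et al., 2011). *Consider $N$ adaptively collected samples with $\|a_i\|\le1$, $\|\theta\|\le1$ and conditionally 1-subgaussian noise. With probability at least $1-\delta$, the estimate $\hat\theta=(I+G)^{-1}\sum_ir_ia_i$ satisfies*
$$\|\hat\theta-\theta\|_{I+G}\le\sqrt{d\log(1+N/d)+2\log(1/\delta)}+1 .$$

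**Lemma B.2** (Tropp, 2011). *If $\|a_i\|\le1$ and $\mathbb E[a_ia_i^\top\mid\text{past}]\succeq\lambda I$ for $i\le n$, then $\sum_ia_ia_i^\top\succeq\frac{\lambda n}2I$, except with probability $de^{-\lambda n/8}$.*

**Lemma B.3** (Brascamp and Lieb, 1976). *A probability density proportional to $e^{-\|z\|^2/(2\tau^2)}g(z)$, with $g\ge0$ log-concave, has covariance at most $\tau^2I$.*

**Lemma B.4.** *Run one logging rule with $\pm1$ rewards under preferences $\theta$ and $\theta'$ of norm at most $1/2$. The KL divergence between the logs is at most $\frac43(\theta-\theta')^\top\mathbb E_\theta[G]\,(\theta-\theta')$.*

*Proof.* For signs with means $y$ and $y'$, the KL divergence is at most the chi-square divergence $(y-y')^2/(1-y'^2)$. Sum over rounds using the chain rule. ∎

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
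- G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22, 1976.
- A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
- Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.
- C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.
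- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- L. Lin, M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.
- J. Liu, Z. Zhang, X. Wang, X. Liu, J. C. S. Lui, M. Hajiesmaili, C. Joe-Wong. Offline clustering of linear bandits: the power of clusters under limited data. arXiv:2505.19043, 2025.
- J. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01, 2011.
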